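# Completeness of Kinodynamic RRTs with State-based Steering: a Cube-Root Threshold for Exact Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rapidly-exploring random tree (RRT) with state-based steering keeps a sample only if one of its $k$ nearest nodes can be steered to it exactly. We determine how fast $k$ must grow to guarantee probabilistic completeness on fully actuated systems, when neighbors are Euclidean and the goal is a single state offered to the tree like any other sample. Let $k_N$ be the number of parents tried at iteration $N$. If $k_N/N^{1/3}\to\infty$, every query with clearance is solved almost surely, provided that the steering method is *second-order consistent*. We verify this condition for an explicit cubic interpolation. If $k_N=O(N^{1/3})$, there are a system and a query with clearance on which the planner fails with positive probability, even with ideal steering. Both statements hold for any number of degrees of freedom. For fixed $k$ and at least two degrees of freedom, failure is generic: if the accepted trajectories between nearby moving states are brief, almost every goal state is missed with positive probability. In the same dimensions, for fixed $k$ and maximum-norm neighbors, we also construct a consistent steering method whose tree, with probability close to one, never reaches an open goal region.

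## 1. Introduction

Probabilistic completeness is the promise that a randomized planner will solve a solvable query if it is left running. For kinodynamic planners that interpolate trajectories between states, the reference result is due to Caron, Pham and Nakamura [1]. They identified a property of the interpolation, second-order continuity, under which states sampled close to a solution can be chained together.

A chain is only found if the planner tries its links. The last step of the proof in [1] takes for granted that the previous state of the chain is among the parents tried for the next one. An RRT, however, tries only the nodes nearest to each sample, ten of them in the simulations of [1]. As the tree grows, these may all be nodes from which the sample cannot be reached. We ask how many parents are needed for the guarantee to hold.

For fully actuated systems, Euclidean neighbors and exact goal states, the threshold is the cube root of the number of iterations, whatever the dimension. Any faster growth solves all queries with clearance, for every second-order consistent steering method (Section 3). No schedule $k_N=O(N^{1/3})$ does so, even if steering is ideal (Section 4). This rules out both constant $k$ and the logarithmic rule of geometric planning.

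Section 5 examines the usual practice of a fixed $k$, with two or more degrees of freedom. With any local steering method, almost every goal state can be connected during only finitely many iterations. It follows that on some systems no steering method at all makes the planner complete. We also show, for maximum-norm neighbors and a specially designed steering method, that enlarging the goal to a region does not always restore completeness.

## 2. Background

### 2.1. Kinodynamic constraints

We consider a system with $n$ degrees of freedom, state $x=(q,v)$ where $v=\dot q$, and equation of motion
$$M(q)\ddot q+b(q,\dot q)=u .\tag{1}$$
A trajectory is a $C^1$ function $q(t)$ with Lipschitz velocity. It is *admissible* if its state stays in the free space $X\subset\mathbb R^{2n}$ and its control lies in the set $U$ for almost every $t$.

Bounded controls make nearby states hard to connect. In a short time $r$, the velocity can change by $O(r)$, but the position can leave its tangent line by only $O(r^2)$. The states reached in this way fill a volume $O(r^{3n-1})$, whereas a ball of radius $r$ has volume of order $r^{2n}$.

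### 2.2. Randomized planners

We study the extension step of [1] with nearest-neighbor parents and a goal bias $p\in(0,1)$. The tree starts from $x_{\rm init}\neq x_{\rm goal}$.

> **Algorithm 1.** At iteration $N=1,2,\dots$
> 1. Independently of the past, draw a *target* $y$. It is $x_{\rm goal}$ with probability $p$, and uniform in $X$ otherwise.
> 2. Take as *candidates* the $k_N\ge1$ nodes nearest to $y$, or all nodes if there are fewer. Ties go to older nodes.
> 3. If steering from some candidate to $y$ succeeds, add $y$ to the tree with one such candidate as its parent.

The planner *succeeds* if $x_{\rm goal}$ is eventually added, and *fails* otherwise.

### 2.3. Steering methods

We identify a state-based steering method with the Borel set $S\subset X\times X$ of pairs on which it succeeds. Every such pair must be joined by an admissible trajectory. The *ideal* method succeeds on all pairs that can be joined. Giving a method the *range* $\eta$ means discarding the pairs at distance more than $\eta$.

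Our main example is *cubic steering*. For $x=(q,v)$ and $x'=(q',v')$, set
$$\Delta q=q'-q,\qquad \Delta v=v'-v,\qquad \bar v=\frac{v+v'}2,\qquad \hat T=\frac{\langle\Delta q,\bar v\rangle}{|\bar v|^2}.\tag{2}$$
The method succeeds if $\bar v\ne0$, $\hat T>0$, and the cubic polynomial leading from $x$ to $x'$ in time $\hat T$ is admissible. For $n=1$ this is the constant-acceleration interpolation SOC1 of [1].

### 2.4. Previous works

Early completeness arguments for kinodynamic trees relied on attraction sequences [2] or on expansiveness [3]. For control-based steering, Kunz and Stilman [4] showed that the RRT with fixed time step and best input is incomplete. Kleinbort et al. [5] proved completeness with random inputs, random durations and an open goal region. In these planners the new node need not coincide with the sample.

Apart from [1], guarantees for exact steering generally use neighborhoods adapted to the dynamics: weighted boxes [6], minimum time [7], or an optimal control cost [8, 9]. Euclidean neighbors are known to be inefficient [10], and a related mismatch of geometries makes $k$-d tree searches polynomially slow [11]. In geometric planning, by contrast, one parent suffices for RRT and logarithmically many neighbors suffice for roadmaps [12].

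Our positive result follows the classical scheme of chaining sets along a solution. The idea that these sets must be quadratically thin in the time step comes from [1, 8]. Solovey et al. [13] stressed that a tree needs their samples to arrive in the right order. Moncton and Frew [14] recently found a gap of a similar kind in the analysis of the SST planner, caused there by pruning. We know of no earlier incompleteness theorem or threshold for the number of parents in Algorithm 1 with consistent steering.

### 2.5. Terminology

The norm $|\cdot|$ is Euclidean, except in Section 5.3, and $B(x,r)$ is a closed ball. A state is *moving* if $v\neq0$. A pair $(x,a)$ of a state and an acceleration is *interior* if $x\in X$ and $M(q)a+b(q,v)$ lies in the interior of $U$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the iteration or on the length scale under study. We write $f\asymp g$ when $cg\le f\le Cg$.

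## 3. Completeness Theorem

### 3.1. System assumptions

The first assumption is in force throughout the paper.

**Assumption 1.** The set $X$ is open and bounded, and $U$ is compact and convex with nonempty interior. On the closure of $X$, the maps $M$ and $b$ are continuous and $M$ is invertible.

The system is thus fully actuated, and admissible accelerations are bounded.

**Assumption 2 (Clearance).** There is a smooth trajectory $\gamma:[0,T]\to\mathbb R^n$ from $x_{\rm init}$ to $x_{\rm goal}$ along which $(\gamma,\dot\gamma,\ddot\gamma)$ is interior.

We call the planner *complete* on a system if it succeeds almost surely on every query with clearance.

### 3.2. Interpolation assumptions

The next condition plays the role of second-order continuity in [1]. It asks the steering method to succeed on brief, strictly admissible motions of nearly constant acceleration.

**Assumption 3 (Second-order consistency).** For every interior pair $(x_0,a_0)$ with $(v_0,a_0)\ne(0,0)$, there is $\varepsilon>0$ such that $(x,x')\in S$ whenever:

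- $|x-x_0|\le\varepsilon$ and $|v+v'|\ge\frac12|v'-v|$;
- some $C^2$ trajectory of duration in $(0,\varepsilon]$, whose acceleration stays within $\varepsilon$ of $a_0$, leads from $x$ to $x'$.

The inequality on velocities exempts nearly symmetric reversals, where (2) is singular. The ideal method is consistent by continuity. Consistency is preserved when a range is imposed or when pairs are added.

**Proposition 1.** *Cubic steering is second-order consistent for every $n\geq1$.*

*Proof.* Take a trajectory as in Assumption 3, of duration $h$. Then $\Delta v=ha_0+O(\varepsilon h)$ and
$$|\Delta q-h\bar v|=\Big|\int_0^h\big(\tfrac h2-t\big)(\ddot q-a_0)\,dt\Big|\le\varepsilon h^2 .$$
For small $\varepsilon$ we have $|\bar v|\ge ch$. This is clear if $v_0\neq0$, and otherwise follows from $|\bar v|\ge|\Delta v|/4$. Hence $\hat T=h(1+O(\varepsilon))$.

The vector $e=\Delta q-\hat T\bar v$ is an orthogonal projection of $\Delta q-h\bar v$, so $|e|\le\varepsilon h^2$. The acceleration of the cubic is therefore
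$$\frac{\Delta v}{\hat T}+6\Big(1-\frac{2t}{\hat T}\Big)\frac{e}{\hat T^2}=a_0+O(\varepsilon).$$
Its state is $x_0+O(\varepsilon)$, so it is admissible for small $\varepsilon$. ∎

### 3.3. Completeness theorem

We need two lemmas, whose proofs are in Appendix A.

**Lemma 1.** *The trajectory in Assumption 2 can be chosen so that $\dot\gamma$ and $\ddot\gamma$ never vanish together. The set $Z$ made of $0$, $T$ and the zeros of $\dot\gamma$ is then finite, and $|\dot\gamma(t)|\ge c\operatorname{dist}(t,Z)$.*

**Lemma 2.** *There are arbitrarily fine subdivisions $0=t_0<\dots<t_J=T$ containing $Z$ whose steps $h_j=t_j-t_{j-1}$ and weights $\omega_j=1+\operatorname{dist}(t_j,Z)/h_j$ satisfy*
$$h_{j+1}\asymp h_j,\qquad h_j\le Ch_i\ \ (i\le j),\qquad \sum_{i\le j}\frac{h_i^{-3n}}{\omega_i}\le Ch_j^{-3n},\qquad \sum_j\omega_j^{-2}\le C,$$
*with constants depending only on $Z$ and $n$.*

A uniform subdivision would lose a logarithm at each zero of $\dot\gamma$. Letting the steps shrink along the trajectory avoids this loss.

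**Theorem 1.** *Under Assumptions 1–3, if $k_N/N^{1/3}\to\infty$, then Algorithm 1 succeeds almost surely.*

*Proof.* Take $\gamma$ and a fine subdivision from the lemmas. For a small constant $\theta>0$, let $B_0=\{x_{\rm init}\}$, $B_J=\{x_{\rm goal}\}$, and for $0<j<J$,
$$B_j=\big\{(\gamma(t)+e,\ \dot\gamma(t)+e') :\ |t-t_j|\le\theta h_j,\ |e|\le\theta h_j^2,\ |e'|\le\theta h_j\big\}.$$
These sets lie in $X$, and $B_{j-1}\cup B_j$ has diameter at most $Ch_j$.

*Steering succeeds from $B_{j-1}$ to $B_j$.* Let $x\in B_{j-1}$ and $x'\in B_j$ have time parameters $t$ and $t'$, so that $t'-t=h_j(1+O(\theta))$. Add to $\gamma$ on $[t,t']$ the cubic that matches the offsets at both ends. This gives a trajectory from $x$ to $x'$ with acceleration $\ddot\gamma(t_j)+O(\theta+h_j)$. By compactness, one $\varepsilon$ serves in Assumption 3 along all of $\gamma$.

It remains to check the inequality on velocities. If $\bar t$ is the midpoint of $[t_{j-1},t_j]$, then
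$$v+v'=2\dot\gamma(\bar t)+O(\theta h_j+h_j^2),\qquad v'-v=h_j\ddot\gamma(\bar t)+O(\theta h_j+h_j^2).$$
In a small fixed neighborhood of a zero $z$ of $\dot\gamma$, we have $|\ddot\gamma(\bar t)|\ge c$ and $|\dot\gamma(\bar t)|\ge\frac34|\bar t-z|\,|\ddot\gamma(\bar t)|$. Also $|\bar t-z|\ge h_j/2$, because $z$ belongs to the subdivision. Outside these neighborhoods, $|\dot\gamma(\bar t)|\ge c$. In both cases the inequality holds when $\theta$ and the steps are small. Thus $B_{j-1}\times B_j\subset S$.

*The sets are large enough.* For $0<j<J$, we claim that
$$\operatorname{vol}B_j\ge c\,\omega_jh_j^{3n}.\tag{3}$$
Each value of $t$ contributes a slice of volume $c\theta^{2n}h_j^{3n}$, which settles the case $t_j\in Z$. Otherwise $\operatorname{dist}(t_j,Z)\ge ch_j$, so $|\dot\gamma(t_j)|\ge c\omega_jh_j$. For small $\theta$, the point $\gamma(t)$ then advances by at least $c\theta\omega_jh_j^2$ in the direction of $\dot\gamma(t_j)$ as $t$ runs through its range. This yields at least $c\omega_j$ disjoint slices. We now fix $\theta$ and absorb it in the constants.

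*Close nodes are candidates.* Fix $K>0$ and let $r_N=KN^{-1/(3n)}$. In a grid of side $r_N$, each cube receives $O(N^{1/3})$ uniform targets on average during the first $N$ iterations. By Chernoff's bound and the Borel–Cantelli lemma, almost surely every ball of radius $r_N$ contains $O(N^{1/3})$ nodes at iteration $N$, for all large $N$. So there is an almost surely finite $N^*(K)$ after which every node within $r_N$ of the target is a candidate.

*The targets arrive in time.* Let $\tau_0=\lceil h_1^{-3n}\rceil$, and let $\tau_j$ be the first iteration after $\tau_{j-1}$ whose target lies in $B_j$. The increments are independent geometric variables with means $\mu_j$ and variances at most $\mu_j^2$. By (3), $\mu_j\le Ch_j^{-3n}/\omega_j$, and the same bound holds for $\mu_J=1/p$.

Put $D_j=\max_{i\le j}h_i^{-3n}\asymp h_j^{-3n}$. Lemma 2 gives $\mathbb E\tau_j\le CD_j$. The Hájek–Rényi inequality [15], valid for independent increments and nondecreasing $D_j>0$, gives
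$$\mathbb P\big(\exists j:\ |\tau_j-\mathbb E\tau_j|\ge\lambda D_j\big)\le\frac1{\lambda^2}\sum_j\frac{\operatorname{Var}(\tau_j-\tau_{j-1})}{D_j^2}\le\frac C{\lambda^2}.$$

*Conclusion of the proof.* Fix $\lambda\ge1$. With probability at least $1-C/\lambda^2$, we have $h_j\le(C\lambda/\tau_j)^{1/(3n)}$ for all $j$. Choose $K$, depending on $\lambda$ but not on the subdivision, so that this implies $\operatorname{diam}(B_{j-1}\cup B_j)\le r_{\tau_j}$.

If also $\tau_0\ge N^*(K)$, then by induction the node in $B_{j-1}$ is a candidate at iteration $\tau_j$, and the target is added. Refining the subdivision sends $\tau_0$ to infinity, so the planner succeeds with probability at least $1-C/\lambda^2$. Let $\lambda\to\infty$. ∎

## 4. Necessity of the Cube-Root Rate

### 4.1. An oscillator with a joint limit

For $0<\delta\le1/20$, consider the system
$$\ddot q=-q+u,\qquad |u_i|\le\delta,\qquad X=\{x\in(-2,2)^{2n}:q_1>-1\}.\tag{4}$$
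When $n=1$, this is a linearized low-torque pendulum with a stop. With $q^*=1+2\delta$ and $e_1$ the first basis vector, set
$$x_{\rm init}=\tfrac{q^*}{\sqrt2}(e_1,e_1),\qquad x_{\rm goal}=(q^*e_1,0).\tag{5}$$
The control $u=0$ solves this query in time $\pi/4$, so it has clearance.

Let $\Omega\subset X$ be the open ball with center $(\delta e_1,0)$ and radius $1+\delta$. The goal lies on its boundary. Call a state *useful* if it lies on an admissible trajectory from $x_{\rm init}$ to $x_{\rm goal}$. We will show that the tree fills $\Omega$ with useless nodes, which force the useful branches to take ever shorter steps. The following lemmas are proved in Appendix A, with constants independent of $\delta$.

**Lemma 3.** *Every state of $\Omega\cup\{x_{\rm init}\}$ can be joined to every state of $\Omega$ by an admissible trajectory.*

**Lemma 4.**

1. *Along any admissible trajectory from $x_{\rm init}$ to $x_{\rm goal}$, we have $-2\le\dot v_1\le-\frac12$.*
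2. *A useful state $x$ lies outside $\Omega$ and satisfies $\operatorname{dist}(x,\Omega)\le Cv_1^2$.*
3. *If $x$ is useful, $v_1\le R$ and $0<\ell\le R\le1$, the set $\mathcal R(x,\ell)$ of states reachable from $x$ within time $2\ell$ has volume at most $C\delta R\ell^{3n-1}$.*

### 4.2. Incompleteness theorem

**Theorem 2.** *Let $n\ge1$, $p\in(0,1)$ and $k_N\le KN^{1/3}$. There is $\delta=\delta(n,p,K)>0$ such that, on the query (4)–(5):*

1. *Algorithm 1 with ideal steering fails with positive probability;*
2. *for every $\epsilon>0$, some second-order consistent steering method makes it fail with probability at least $1-\epsilon$.*

*Proof.* For now, let $S$ be any steering method containing $(\Omega\cup\{x_{\rm init}\})\times\Omega$. For a constant $\kappa\ge1$, set
$$d_j=(2/3)^j,\qquad \ell_j=2d_j,\qquad R_j=d_j^{3/4},\qquad N_j=\lceil(\kappa/d_j)^{3n}\rceil .$$
*Stage $j$* consists of the iterations in $(N_j,N_{j+1}]$. We only consider large $j$. The *depth* of a point of $\Omega$ is its distance to $\partial\Omega$. We propagate two properties of the tree after iteration $N_j$:

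- $(a_j)$ No useful node has $v_1<R_j$. In particular, the goal has not been added.
- $(b_j)$ Every ball of radius $d_j/10$ centered at depth at least $d_j$ contains at least $KN_{j+1}^{1/3}$ nodes.

*Enough targets fall in $\Omega$.* Let $E_j$ be the event that every ball of radius $d_{j+1}/10$ centered at depth at least $d_{j+1}$ receives at least $KN_{j+2}^{1/3}$ targets during stage $j$. Each such ball contains a cube from a fixed grid of side $cd_j$. That cube receives on average at least
$$cN_jd_j^{2n}\ge c\kappa^{2n}N_j^{1/3}$$
targets. Choose $\kappa$ so that this exceeds $2KN_{j+2}^{1/3}$. Chernoff's bound gives $\mathbb P(E_j^c)\le Cd_j^{-2n}\exp(-cN_j^{1/3})$, which is summable.

*Long chains of short steps are absent.* Let $L_j=\lfloor R_j/(10\ell_j)\rfloor$. Let $F_j$ be the event that stage $j$ contains no sequence of uniform targets $y_0,\dots,y_{L_j}$, drawn in this order, that are all useful with $v_1\le R_j$ and satisfy $y_i\in\mathcal R(y_{i-1},\ell_j)$.

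There are at most $N_{j+1}(eN_{j+1}/L_j)^{L_j}$ choices of iterations for such a sequence. By Lemma 4(3) and a union bound,
$$\mathbb P(F_j^c)\le N_{j+1}\left(\frac{C\delta N_{j+1}R_j\ell_j^{3n-1}}{L_j}\right)^{L_j}\le N_{j+1}\big(C\delta\kappa^{3n}\big)^{L_j}.$$
Choose $\delta$ so that $C\delta\kappa^{3n}\le\frac12$. Since $L_j\asymp d_j^{-1/4}$, these probabilities are summable too.

*Induction step.* Suppose that $(a_j)$, $(b_j)$, $E_j$ and $F_j$ hold.

A target of depth at least $0.6d_j$ lies within $0.4d_j$ of a point of depth at least $d_j$, hence within $0.5d_j$ of a node. Its nearest node therefore lies in $\Omega$, and the target is accepted. All points of the balls in $E_j$ have depth at least $0.9d_{j+1}=0.6d_j$. This proves $(b_{j+1})$.

Now consider a useful target of stage $j$ with $v_1<R_j$. By Lemma 4(2), it is within $Cd_j^{3/2}$ of $\Omega$. By $(b_j)$, at least $k_N$ nodes lie within $1.1d_j+Cd_j^{3/2}\le\ell_j$ of it. *All its candidates are therefore within distance $\ell_j$.*

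Suppose that $(a_{j+1})$ fails, and let $y$ be the first useful node with $v_1<R_{j+1}$. Its ancestors are useful. Its parent has $v_1\ge R_{j+1}>\ell_j$, so $y$ is not the goal.

Follow parents from $y$ for as long as $v_1<R_j$. By $(a_j)$, the nodes met were all added during stage $j$, each within $\ell_j$ of its parent. Their number is thus at least
$$\frac{R_j-R_{j+1}}{\ell_j}\ge\frac{R_j}{4\ell_j}\ge L_j+1 .$$
By Lemma 4(1), the edges between them last at most $2\ell_j$. This contradicts $F_j$ and proves $(a_{j+1})$.

*Conclusion of the proof.* We may assume $\epsilon<1$. Choose $j_0$ so large that all $E_j$ and $F_j$ with $j\ge j_0-1$ hold with probability at least $1-\epsilon/2$.

For ideal steering, condition on the first $N_{j_0}$ targets all lying in $\Omega$. This has positive probability and only makes $E_{j_0-1}$ more likely. All these targets are accepted by Lemma 3, and none is useful. So $(a_{j_0})$ and $(b_{j_0})$ hold with positive probability. The events $E_j$ and $F_j$ with $j\ge j_0$ are independent of these first iterations, which proves the first claim.

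For the second claim, let $S$ be the union of $(\Omega\cup\{x_{\rm init}\})\times\Omega$ with cubic steering of range $\eta$. This method is consistent. For small $\eta$, with probability at least $1-\epsilon/2$, the start, the goal and the uniform targets of the first $N_{j_0}$ iterations are pairwise more than $\eta$ apart. The accepted targets are then exactly those in $\Omega$. Thus $(a_{j_0})$ holds, $E_{j_0-1}$ gives $(b_{j_0})$, and the induction applies. ∎

## 5. A Fixed Number of Parents

Theorem 2 uses a special goal and a steering method that can make long detours. When $k$ is fixed, neither is needed. In this section $n\ge2$, $k_N=k$, and $\beta=n-1$.

### 5.1. Acceptance regions

A failed attempt at the goal leaves the tree unchanged. We may therefore study the tree built from the uniform targets alone. After $t$ of them, let $A_t$ be the set of states that would be accepted as the next target.

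A *scale* is a power of two. For each scale $s$, fix a grid of cubes of diameter $s/2$, called *$s$-cells*. For $S'\subset S$, let $A_t^s(S')$ be the set of states $y$ having a candidate $x$ with $(x,y)\in S'$ and $s/2<|y-x|\le s$. We use three elementary facts.

- **(F1)** An $s$-cell receives at most $k$ nodes that have a candidate farther than $s/2$ when they are added. Indeed, once the cell holds $k$ nodes, all candidates of its points lie within $s/2$.
- **(F2)** When a node $x$ is added, $A_t^s(S')$ can only gain states $y\in B(x,s)$ with $(x,y)\in S'$, since no old node becomes a candidate.
- **(F3)** A state $y$ can leave $A_t^s(S')$ only when a node is added in $B(y,s)$.

Call $S'$ *thin* if $\operatorname{vol}\{y\in B(x,s):(x,y)\in S'\}\le Cs^{2n+\beta}$ for all $x$ and all $s\le1$. Many thin sets could add up to a large acceptance region. The next lemma shows that this is unlikely, even over infinite time.

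**Lemma 5.** *Let $S'$ be thin and let $\ell$ be a small scale. With probability at least $1-C\ell^\beta$, for all $t$,*
$$\operatorname{vol}(A_t^s(S')\cap Q)\le s^{\beta/3}\operatorname{vol}Q\quad\text{for every scale } s\le\ell\text{ and every } s\text{-cell } Q.\tag{6}$$

The proof is in Appendix A. It applies to any norm, and also when some coordinates are periodic.

### 5.2. Almost every goal state

Call a steering method *local* if, for every compact set $W\subset X$ of moving states and every $\tau>0$, there is $s>0$ such that each pair $(x,x')\in S$ with $x\in W$ and $|x'-x|\le s$ is joined by an admissible trajectory of duration at most $\tau$.

Cubic steering is local, because $\hat T\le|\Delta q|/|\bar v|$. So is every method with the local boundedness property of [1], which keeps the configuration within $O(|x'-x|)$ of its initial value. Indeed, with bounded accelerations, a trajectory leaving $W$ has moved by at least $c\tau$ after a small time $\tau$.

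**Theorem 3.** *Under Assumption 1, let $n\ge2$, fix $k$ and $x_{\rm init}$, and let the steering method be local.*

1. *For Lebesgue-almost every $g\in X$, almost surely $g\in A_t$ for only finitely many $t$. With $x_{\rm goal}=g$, Algorithm 1 fails with positive probability, and this probability tends to one as $p\to0$.*
2. *Let $W\subset X$ be a compact set of moving states. If the method is given a small range $\eta$, then*
$$\mathbb E\operatorname{vol}\Big(W\cap\bigcup_tA_t\Big)\le C\eta^{(n-1)/6}.$$

The second bound limits the goals that can be solved, however often the goal is tried.

*Proof.* Fix $W$ and a compact neighborhood $W'\subset X$ of $W$ made of moving states. Let $S'$ consist of the pairs of $S$ that start in $W'$ and are sufficiently close.

By locality, such a pair is joined in a small time $h$, and $\Delta q=hv+O(h^2)$. Hence $h\le C|x'-x|$. If $|x'-x|\le s$, then $\Delta q$ lies within $Cs^2$ of a segment of length $Cs$, and $|\Delta v|\le s$. These states fill a volume at most $Cs^{3n-1}=Cs^{2n+\beta}$, so $S'$ is thin. Write $A_t^s=A_t^s(S)$. At small scales this set agrees with $A_t^s(S')$ near $W$.

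Target $t+1$ falls in $A_t^\ell$ with conditional probability $\operatorname{vol}A_t^\ell/\operatorname{vol}X$. Thus (F1) gives, for every scale $\ell$,
$$\sum_t\mathbb E\operatorname{vol}A_t^\ell\le C(1+\ell^{-2n}).\tag{7}$$
Our main claim is that, for small scales $\ell$,
$$\mathbb E\operatorname{vol}\Big(W\cap\bigcup_tA_t^\ell\Big)\le C\ell^{\beta/6}.\tag{8}$$

By Lemma 5, the event that (6) ever fails contributes at most $C\ell^\beta$. Whenever (6) holds, summing over scales gives
$$\operatorname{vol}\Big(B(z,\ell)\cap\bigcup_{s\le\ell}A_t^s\Big)\le C\ell^{2n+\beta/3}\tag{9}$$
for all $z$ within $\ell$ of $W$.

Let $\Lambda=\lceil\ell^{-2n-\beta/6}\rceil$. Follow a state $y\in W$ during the $\Lambda$ targets after it first enters $A_t^\ell$. There are three cases.

*No node is added in $B(y,\ell)$.* By (F3), $y$ belongs to $A_t^\ell$ for at least $\Lambda$ values of $t$. By (7), such states have expected volume at most $C\ell^{-2n}/\Lambda\le C\ell^{\beta/6}$.

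*The first node added in $B(y,\ell)$ belongs to $\bigcup_{s\le\ell}A_t^s$.* For each $y$, by (9), the probability that this happens while (6) holds is at most $C\Lambda\ell^{2n+\beta/3}\le C\ell^{\beta/6}$.

*The first node $z$ added in $B(y,\ell)$ has a candidate farther than $\ell$.* Just before $z$ is added, $y$ lies in $A_t^\ell\cap B(z,\ell)$. By (9), each $z$ accounts for a volume at most $C\ell^{2n+\beta/3}$. By (F1), there are at most $C\ell^{-2n}$ such nodes in the entire run, for a total volume at most $C\ell^{\beta/3}$.

This proves (8). Its constants are unchanged when a range is imposed, and summing over scales $\ell<2\eta$ proves the second statement.

By Fubini's theorem, (8) and (7) imply that for almost every $g\in W$,
$$\sum_\ell\mathbb P\big(\exists t:\ g\in A_t^\ell\big)<\infty,\qquad\text{and}\qquad\sum_t\mathbb P(g\in A_t^\ell)<\infty\ \text{ for each }\ell .$$
Almost surely, then, only finitely many scales occur, each for finitely many $t$. So the number $\nu$ of indices $t$ with $g\in A_t$ is finite. Countably many sets $W$ cover almost all of $X$.

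At each of these $\nu$ indices, the next iteration tries the goal with probability $p$, independently of the uniform targets and of the other indices. The failure probability is therefore $\mathbb E(1-p)^\nu$. It is positive and tends to one as $p\to0$. ∎

If one goal has clearance, then so do all nearby goals, as one sees by adding a small cubic to $\gamma$. Theorem 3 thus shows that the conclusion of the completeness theorem of [1] fails for $k$ nearest parents when $n\geq2$. On some systems, changing the interpolation cannot help.

**Corollary 1.** *Consider the planar point mass $\ddot q=u-2e_2$ with $|u_i|\le1$, whose thrust is weaker than gravity. For every fixed $k$ and every state-based steering method, Algorithm 1 is incomplete.*

*Proof.* Since $\dot v_2\le-1$, an admissible trajectory from $x$ to $x'$ lasts at most $|x'-x|$. Every steering method is therefore local. The goals with clearance form a nonempty open set, so Theorem 3 applies to some of them. ∎

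### 5.3. Goal regions

The two previous theorems concern the connection to an exact goal. We now show that the whole tree can remain confined. Here we use the maximum norm, and the proof relies on its flat faces.

Take $n\ge2$ revolute joints with
$$q\in(\mathbb R/\mathbb Z)^n,\qquad |v|<2,\qquad \ddot q=u,\qquad |u|\le\tfrac1{10},\qquad x_{\rm init}=(0,e_1).$$
Any two states can be joined, by braking, moving and accelerating again. Set $H(x)=|v-e_1|$. Let $S_\eta$ be the union of cubic steering of range $\eta$ with
$$D=\{(x,y):H(y)\le H(x)-\tfrac1{10}|y-x|\}.$$
This method is consistent, and the open region $\{H>\frac14\}$ can be reached with clearance.

**Theorem 4.** *For this system, with maximum-norm neighbors, fixed $k$ and steering $S_\eta$, the probability that the tree built from uniform targets stays forever in $\{H\le\frac15\}$ tends to one as the scale $\eta$ tends to zero.*

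No edge increases $H$ by more than $\eta$. On this event, for $\eta<\frac1{20}$, no node can therefore be steered to any state of $\{H>\frac14\}$.

*Proof.* Let $S'$ be the set of cubic pairs $(x,y)$ with $\frac1{10}\le H(x)\le\frac15$. It is thin, as in Theorem 3. For small $\eta$, the velocity along such an edge stays within $\frac14$ of $e_1$. Its length $r=|y-x|$ is then its increment in $q_1$, and all other increments are at most $r/3$ in absolute value. Write $A_t^\ell=A_t^\ell(S')$.

*Edges of $D$ compete with edges of $S'$.* Suppose that $y\in A_t^\ell$ through a candidate $x$. Consider a state $z$ whose increment from $x$ is $\rho\in(\ell/16,\ell/8]$ in $q_1$, and at most $\rho$ in absolute value in the other coordinates.

Every point of $B(z,\rho)$ is at distance less than $r$ from $y$, unless it has the same $q_1$ as $x$. Almost surely no other node has this coordinate. Hence $x$ is also a candidate for $z$. Moreover $(x,z)\in D$ if the velocity of $z$ is within $\rho/10$ of
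$$v-\frac{\rho\,(v-e_1)}{2H(x)} .$$
These states $z$ lie within $\ell$ of $y$ and fill a volume at least $c\ell^{2n}$.

Let $P_t\supset A_t^\ell$ be the set of states of $A_t$ with a candidate farther than $\ell/16$. Let $Y$ be a Borel set and $Y^*$ its $2\ell$-neighborhood. Apply the construction once in each $\ell$-cell that meets $A_t^\ell\cap Y$. The resulting sets have bounded overlap, so whenever (6) holds,
$$\operatorname{vol}(A_t^\ell\cap Y)\le C\ell^{\beta/3}\operatorname{vol}(P_t\cap Y^*).\tag{10}$$

*Edges of $S'$ are rare along every curve.* Put $\alpha=\beta/(12n)$, $L=\ell^{1-\alpha}$ and $m=\lceil1/L\rceil+1$. Any curve of length at most one lies in a union $Y$ of $m$ balls of radius $2L$, centered on a fixed grid of mesh comparable to $L$, with consecutive centers at most $3L$ apart. There are at most $CL^{-2n}C^m\le C^m$ such unions.

Fix one. By (F1) at scale $\ell/8$, at most $J=\lceil Cm\ell^{-\beta/6}\rceil$ targets ever fall in $P_t\cap Y^*$. While (6) holds, (10) shows that each of them falls in $A_t^\ell\cap Y$ with conditional probability at most $C\ell^{\beta/3}$. The probability that (6) always holds and that $m$ of them do so is at most
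$$\binom Jm\big(C\ell^{\beta/3}\big)^m\le\big(C\ell^{\beta/6}\big)^m .$$

Sum over $Y$ and over scales $\ell\le\eta$, and use Lemma 5. With probability tending to one, for every $\ell\le\eta$, every curve of length at most one contains fewer than $m$ nodes added through $S'$ at scale $\ell$. The edges leading to these nodes have total length at most $\sum_{\ell\le\eta}m\ell\le C\eta^\alpha$.

*Conclusion of the proof.* On this event, suppose that some node has $H>\frac15$. Its branch contains a portion along which $H$ rises by at least $\frac1{10}-\eta$ and all of whose edges start in $\{\frac1{10}\le H\le\frac15\}$. These edges belong to $S'$ or to $D$.

Let $\sigma$ be the polygonal length of this portion, and $\sigma'$ the total length of its edges in $S'$. Cutting it into curves of length at most one gives $\sigma'\le C\eta^\alpha(\sigma+1)$. Since $H$ is 1-Lipschitz, its rise is at most
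$$\sigma'-\tfrac1{10}(\sigma-\sigma')\le C\eta^\alpha$$
for small $\eta$. This is a contradiction. ∎

## 6. Conclusion

A good interpolation is not enough to make a nearest-neighbor kinodynamic RRT complete. For exact goals and Euclidean neighbors, a guarantee covering all fully actuated systems and all consistent steering methods holds when $k_N/N^{1/3}\to\infty$ and fails when $k_N=O(N^{1/3})$. With fixed $k$, local steering and at least two degrees of freedom, almost every goal can be missed. Trying the goal from every node avoids the mechanisms of Theorems 2 and 3, but not that of Theorem 4.

We have not determined the growth rate needed when steering is required to be local. Nor have we settled fixed $k$ for the one-joint pendulum of [1], or for goal regions with Euclidean neighbors.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** Add $\psi(t)=t^2(T-t)^2(\xi_0+\xi_1t)$ to the first coordinate of $\gamma$. This preserves the end states, and it preserves clearance when $\xi$ is small.

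For each $t\in(0,T)$, the linear form $\xi\mapsto\dot\psi(t)$ is nonzero. So $0$ is a regular value of $(t,\xi)\mapsto\dot\gamma_1(t)+\dot\psi(t)$. By parametric transversality [16], for almost every $\xi$ it is also a regular value of this map as a function of $t\in(0,T)$ alone.

Moreover, $\ddot\psi(0)$ and $\ddot\psi(T)$ are nonzero linear forms in $\xi$. For almost every $\xi$, the perturbed acceleration is therefore nonzero at both ends. For the perturbed trajectory, the zeros of $\dot\gamma$ are isolated, hence finite in number. The lower bound follows from Taylor's formula and compactness. ∎

**Proof of Lemma 2.** Let $z<z'$ be consecutive points of $Z$, and $\Delta=(z'-z)/2$. For an integer $m\geq2$, subdivide $[z,z']$ at the points
$$z+\Delta\sqrt{i/m}\quad(i=1,\dots,m),\qquad\text{then}\qquad z'-\Delta(i/m)^2\quad(i=m-1,\dots,0).$$
Use a large $m$ on the first interval, and replace $m$ by $m^4$ from each interval to the next.

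On the first half, the step ending at index $i$ has $h\asymp(mi)^{-1/2}$ and $\omega\asymp i$. On the second half, $h\asymp(i+1)/m^2$ and $\omega\asymp i+1$. Steps decrease within each half. They match up to constants at the midpoint, where they are of order $1/m$, and at $z'$, where they are of order $1/m^2$. This gives the first, second and fourth properties.

For the third, the partial sums within the two halves are bounded by constant multiples of
$$\sum_{i'\le i}\frac{(mi')^{3n/2}}{i'}\le C(mi)^{3n/2},\qquad\sum_{i'\ge i}\frac{m^{6n}}{(i'+1)^{3n+1}}\le C\frac{m^{6n}}{(i+1)^{3n}} .$$
Both are $O(h^{-3n})$. The earlier halves are bounded in number, and each contributes $O(h^{-3n})$ by the second property. ∎

**Proof of Lemma 3.** We bring each coordinate to the origin separately. Apply the braking control $u=-\delta\operatorname{sign}v$. A half-swing starting at rest at $|q|>\delta$ ends at rest at distance $\big||q|-2\delta\big|$ from the origin. So in finite time the coordinate is at rest at some $q_0$ with $|q_0|\le\delta$. The constant control $q_0/2$ then brings it to rest at the origin in time $\pi$, with $|q|,|v|\le\delta$ throughout. There it waits for the other coordinates.

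While braking, $q_i^2+v_i^2$ does not increase, so the state stays in $(-2,2)^{2n}$. For the joint limit, consider
$$\mathcal E=(q_1-\delta)^2+v_1^2,\qquad \dot{\mathcal E}=2v_1(u_1-\delta).\tag{11}$$
This quantity does not increase while braking. From $\Omega$ we thus keep $\mathcal E<(1+\delta)^2$, and hence $q_1>-1$.

Every state of $\Omega$ can therefore reach the origin. The system, $X$ and $\Omega$ are invariant under time reversal, so the origin can reach every state of $\Omega$.

Finally, braking from $x_{\rm init}$ conserves $(q_1+\delta)^2+v_1^2$ until the first stop. Its initial value is less than $(q^*+\delta)^2$. The stop thus has $0<q_1<q^*$, with the other coordinates at rest at zero, and lies in $\Omega$. ∎

**Proof of Lemma 4.** (1) Near the goal $\dot v_1<0$, so $v_1>0$ just before arrival. While $v_1>0$, (11) shows that $\mathcal E$ does not increase, and its final value is $(1+\delta)^2$.

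Suppose that $v_1$ vanishes at an earlier time, and take the last such time. There $\mathcal E\ge(1+\delta)^2$, whereas $v_1=0$ and $-1<q_1<q^*$ give $\mathcal E<(1+\delta)^2$. So $v_1>0$ until arrival, and $q_1$ increases from $q^*/\sqrt2$ to $q^*$. The bounds on $\dot v_1=-q_1+u_1$ follow.

(2) We have just seen that $\mathcal E\ge(1+\delta)^2$ at useful states, so they lie outside $\Omega$. By (1), the remaining time to the goal is at most $2v_1$. As accelerations are bounded, $|v|\le Cv_1$ and $|q-q^*e_1|\le Cv_1^2$. The squared distance from $x$ to the center of $\Omega$ is therefore at most $(1+\delta)^2+Cv_1^2$.

(3) For $t\le2\ell$, variation of constants shows that a controlled motion from $x$ differs from the free motion by at most $C\delta\ell^2$ in position and $C\delta\ell$ in velocity. On this interval the free motion has speed at most $CR$ and bounded acceleration.

Cut $[0,2\ell]$ into at most $CR/(\delta\ell)$ pieces of duration at most $\delta\ell^2/R$. On each piece, the free motion varies by at most $C\delta\ell^2$ in position and $C\delta\ell$ in velocity. Hence
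$$\operatorname{vol}\mathcal R(x,\ell)\le C\frac{R}{\delta\ell}(\delta\ell^2)^n(\delta\ell)^n\le C\delta R\ell^{3n-1}.\qquad∎$$

**Proof of Lemma 5.** Fix a small scale $s$ and an $s$-cell $Q$. Put
$$\varphi_t=\frac{\operatorname{vol}(A_t^s(S')\cap Q)}{\operatorname{vol}Q},\qquad\varphi=s^{\beta/3},$$
and let $Q^*$ be the $s$-neighborhood of $Q$. By thinness, $\varphi_0\le Cs^\beta<\varphi/2$. By (F2), $\varphi_t$ increases only when a target falls in $Q^*$, and then by at most $Cs^\beta$.

Call a target a *trial* if it falls in $Q^*$ while $\varphi_t\ge\varphi/2$. Call a trial a *hit* if it falls in $A_t^s(S')\cap Q$. Given the past, each trial is a hit with probability at least $c\varphi$.

For $\varphi_t$ to exceed $\varphi$, there must first be at least $m=\lfloor c\varphi s^{-\beta}\rfloor$ trials. By (F1), at most $k$ of them are hits. Comparison with a binomial variable gives
$$\mathbb P(\exists t:\varphi_t>\varphi)\le\mathbb P\big(\mathrm{Bin}(m,c\varphi)\le k\big)\le e^{k}e^{-cm\varphi}\le C\exp(-cs^{-\beta/3}).$$
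At most $Cs^{-2n}$ cells meet $X$. Summing over these cells and over the scales $s\le\ell$ gives a total of at most $C\ell^\beta$. ∎
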